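\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\begin{document}

\title{Selfish Bin Covering with Lotteries:\\ Asymptotic Strong Price of Anarchy\\ Arbitrarily Close to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the design of payoff rules for selfish bin covering. A partition is a strong Nash equilibrium if no group of agents can all gain by opening a new bin. Under the proportional rule, even the best such equilibrium may cover only about half of the optimal number of bins, and finding any of them is NP-hard. For every $\epsilon>0$, we give a local, budget-balanced rule in which each agent draws one lottery ticket, independently of the instance. For every draw, a strong Nash equilibrium exists and can be computed in polynomial time. The expected welfare of the worst one is at least $(1-\epsilon)OPT-O(\epsilon^{-12})$, for arbitrary item sizes. In contrast, a deterministic local rule that is anonymous, or that follows a common ranking of the bins, has asymptotic price of anarchy at most $191/192$. We also extend the lottery, with an additive guarantee, to all coalitional games with bounded values and few types of players.
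\end{abstract}

\section{Introduction}

In the bin covering problem we are given a bin volume $b$ and $n$ items with positive integer sizes $a_i<b$. A bin is {\it covered} when the sizes of its items add up to at least $b$, and we want to cover as many bins as possible. In {\it selfish bin covering} (SBC), introduced by Cao and Yang (\cite{cy}), each item belongs to an agent. A covered bin earns a profit of 1, which is divided among its members by a fixed rule, and the agents choose their own partners. The social welfare $p(\pi)$ of a partition $\pi$ is its number of covered bins.

A central decision maker can get within a factor $1-\epsilon$ of the optimum $OPT$ in polynomial time, once $OPT$ is large. Can the agents do as well by themselves? Unilateral moves are not enough. No agent covers a bin alone, so putting everybody in one bin is a Nash equilibrium whenever shares are nonnegative. We therefore take the {\it strong Nash equilibrium} (SNE) of \cite{cy}, in which no group can make all its members strictly better off by opening a new bin.

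For sharing in proportion to sizes, Cao and Yang found that even the best SNE may lose half of the welfare, and that computing any SNE is NP-hard. The first research direction they propose is to design other rules. Such a rule should be {\it local}: a bin divides its own profit and knows nothing about the agents outside it. This seems to be a serious obstacle. What an item is worth depends on how scarce it is, and a bin cannot observe scarcity.

We show that a lottery removes the obstacle. The instance is fixed first. Each agent then draws a public ticket, uniformly and independently from $\{1,\dots,k^3\}$, where $k\ge 10$ is a parameter. The shares in a bin depend on the sizes and tickets of its members. We judge the rule by the worst equilibrium, chosen {\it after} the draw, so that the asymptotic price of anarchy is
$$PoA^{SNE}_\infty=\liminf_{OPT(G)\to\infty}\ \frac{\E\left[\min_{\pi\in SNE(G)}p(\pi)\right]}{OPT(G)}.$$
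For a deterministic rule the expectation is dropped, and only instances $G$ that have an SNE are considered.

Our main result is that the lottery rule has $PoA^{SNE}_\infty\ge 1-10/k$. The rule does not know $n$, $OPT$, or which sizes occur in other bins, and the bound holds uniformly over all sizes and volumes. For every draw an exact SNE exists and can be found in polynomial time.

The idea is that an agent with a low ticket takes a small share, and so is a popular partner. Scarce items run out of low tickets first. From then on they meet partners whose tickets are lower than their own, and they receive large shares. Differences between tickets thus act as prices, although nobody computes them.

We also prove that two broad classes of deterministic rules cannot approach the optimum. These are the {\it anonymous} rules, which ignore the names of the agents, and the {\it aligned} rules, which may use names but follow a common ranking of the bins. The results for SBC are collected in Table 1.

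\begin{table}[!h]
\caption{Main results for local rules}
\begin{center}
\begin{tabular}{l|c|c}
\hline
Rule & $PoA^{SNE}_\infty$ & Finding an SNE\\
\hline
proportional (\cite{cy}) & $1/2$ & NP-hard\\
deterministic, anonymous or aligned\ \ & \ $\le 191/192$\ \ & depends on the rule\\
lottery with parameter $k\ge10$ & \ $\ge 1-10/k$\ \ & \ polynomial in $n,\log b,k$\\
\hline
\end{tabular}
\end{center}
\end{table}

The phenomenon is not special to bins. In any $n$-player coalitional game with values in $[0,1]$ and $w$ types of players, sharing in proportion to suitable random weights makes the expected loss of the worst SNE at most $4n/k+O(k^{7/2}\sqrt{wn})$.

\section{Related work}

{\bf Bin covering} goes back to Assmann et al.\ (\cite{ajkl}). Asymptotic approximation schemes are due to Csirik, Johnson and Kenyon (\cite{cjk}) and to Jansen and Solis-Oba (\cite{js}). Both solve a linear program built from the whole instance. For the selfish version, Li, Fang and Liu (\cite{lfl}) give a mechanism whose Nash equilibria have price of anarchy $2/3$ on the instances where they exist. We know of no earlier local rule for SBC whose guarantee approaches 1.

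{\bf Selfish bin packing} was introduced by Bil\`o (\cite{bilo}). D\'osa and Epstein (\cite{de}) study sharing in proportion to arbitrary weights, and relate strong equilibria to a greedy algorithm. Wang and Zhang (\cite{wz}) design a local rule whose Nash equilibria use asymptotically at most $4/3$ times the optimal number of bins. This is best possible among rules under which no item wants to move to an empty bin.

{\bf Coalition formation under a sharing rule} is the general setting of SBC, and an SNE is called a core stable partition there. Farrell and Scotchmer (\cite{fs}) showed that a common ranking of coalitions guarantees existence, and Lemma 1 below is their argument. Pycia (\cite{pycia}) and Gallo and Inarra (\cite{gi}) characterize, in their respective models, the rules that guarantee stability. Once the tickets are drawn, our rule is a parametric rule in the sense of Young (\cite{young}). Chau and Elbassioni (\cite{ce}) bound the inefficiency of several standard cost sharing rules in terms of the coalition size.

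{\bf Random priorities as prices} appear in the Ranking algorithm for online matching (\cite{kvv}) and its primal-dual analysis (\cite{djk}). Our intuition also comes from the algorithm of Garg and K\"onemann (\cite{gk}), in which a resource becomes dearer as it is used up, and from the view of queue lengths as prices (\cite{alqs}). A payment rule that is drawn at random and announced before play is used by Anagnostides et al.\ (\cite{comp}) to obtain a constant price of anarchy in a different game. Our proofs do not use the results of these papers.

\section{Notations and preliminaries}

Let $N$ be the set of agents. Their names are distinct positive integers, not necessarily consecutive. For $B\subseteq N$ we write $s(B)=\sum_{i\in B}a_i$, and for any other vector $u$ we write $u(B)=\sum_{i\in B}u_i$. A {\it cover} is a set $B$ with $s(B)\ge b$. The largest number of disjoint covers in $S\subseteq N$ is $OPT(S)$, and $OPT=OPT(N)$.

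\begin{definition}
A {\em local rule} assigns to each cover $B$ shares $\varphi_i(B)\ge0$, $i\in B$, that add up to 1 and depend only on $b$ and on the names and sizes of the members of $B$. It is

(1) {\em anonymous} if $\varphi_i(B)$ depends only on $b$, $a_i$ and the multiset of sizes in $B$;

(2) {\em aligned} if in every instance there is a real function $z$ on the covers such that $\varphi_i(B)>\varphi_i(B')$ implies $z(B)>z(B')$, for all $i\in B\cap B'$.
\end{definition}

The payoff $u_i$ of agent $i$ in a partition $\pi$ is its share if its bin is covered, and 0 otherwise. Thus $p(\pi)=u(N)$. A cover $C$ {\it blocks} $\pi$ if $\varphi_i(C)>u_i$ for all $i\in C$, and $\pi$ is an SNE if no cover blocks it. For an aligned rule we use the following algorithm.

\begin{center}Algorithm $GREEDY$\end{center}

{\it STEP 1.} Let $S=N$.

{\it STEP 2.} While $s(S)\ge b$, choose a cover $B\subseteq S$ with the largest $z(B)$, make it a bin, and remove it from $S$.

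{\it STEP 3.} Put the remaining agents in one uncovered bin.

\begin{lemma}
For an aligned rule, $GREEDY$ outputs an SNE.
\end{lemma}
\begin{proof}
Any cover $C$ meets some bin chosen in Step 2. Let $B$ be the first such bin. Then $C$ was available when $B$ was chosen, so $z(B)\ge z(C)$. Hence the agents of $B\cap C$ do not gain in $C$. \qed
\end{proof}

We will often replace agents by larger ones, using two standard facts.

\begin{lemma}
(a) Let $X$ and $Y$ be subsets of a finite list, and let $D$ be the maximum of $|X\cap I|-|Y\cap I|$ over all prefixes $I$, including the empty one. Then all but at most $D$ elements of $X$ can be mapped injectively into $Y$, with no element mapped to a later one.

(b) If $\xi_1,\dots,\xi_t$ are independent, bounded, and have nonpositive means, then
$$\E\max_{0\le j\le t}\sum_{i\le j}\xi_i\le 2\Big(\sum_i\Var\,\xi_i\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
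For (a), add $D$ dummy elements to $Y$ at the front of the list, and scan the list. Each element of $X$ finds an unused element of $Y$ that is not later than itself. For (b), centering the variables only increases the sums, and Doob's $L^2$ inequality applies. \qed
\end{proof}

\section{The lottery rule}

\subsection{Definitions}

Fix an integer $k\ge10$, and put $K=k^3$ and $\Lambda=\lceil\log_2b\rceil$. Each agent $i$ draws a {\it ticket} $r_i$ uniformly and independently from $\{1,\dots,K\}$. Let $N_T$ be the set of agents with ticket $T$. The {\it rounded size} and the {\it rank} of agent $i$ are
$$\hat a_i=2^{\lfloor\log_2a_i\rfloor},\qquad e_i=\log_2\hat a_i+\Lambda r_i.$$
Note that $0\le\log_2\hat a_i\le\Lambda-1$.

Let $\psi$ be the function that equals $2^x$ at the integers and is linear between consecutive integers. Then $\psi(x+1)=2\psi(x)$ for all $x$, and $\psi(x)\ge1+x$ for $x\ge0$. Define
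$$f(x)=\begin{cases}\psi(x)/k, & x\le0,\\[2pt] 1/k+x/(k^2\Lambda), & x\ge0.\end{cases}$$
This function is continuous and strictly increasing, with range $(0,\infty)$.

\begin{definition}
The {\em level} $z(B)$ of a cover $B$ is the unique solution $z$ of $\sum_{i\in B}f(z+e_i)=1$. The {\em lottery rule} gives agent $i\in B$ the share $\varphi_i(B)=f(z(B)+e_i)$.
\end{definition}

For every draw this is a local rule. It is aligned, because every agent prefers a higher level. The two branches of $f$ have different purposes. Shares above $1/k$ react slowly to the ticket, which lets prices adjust in small steps. Shares below $1/k$ are proportional to rounded size within each ticket, so that a crowd of tiny items is paid by volume.

\subsection{Computing an equilibrium}

\begin{theorem}
Under the lottery rule, for every instance and every draw, an SNE exists and can be computed in time polynomial in $n$, $\log b$ and $k$.
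\end{theorem}
\begin{proof}
By Lemma 1 it suffices to find a cover of maximum level within a given set of agents. Every level lies between $-(K+1)\Lambda-n$ and $k^2\Lambda$. Since $f$ is linear between consecutive integers, the level of a given cover is a rational number that can be computed in polynomial time.

Fix an integer $h$ in this range. Call $i$ {\it heavy} if $h+e_i\ge0$, and {\it light} otherwise. If $B$ has heavy part $B'$ and light part $B''$, then for $z\in[h,h+1]$,
\begin{equation}\label{split}
\sum_{i\in B}f(z+e_i)=|B'|\Big(\frac1k+\frac z{k^2\Lambda}\Big)+\frac{e(B')}{k^2\Lambda}+\frac{\psi(z)}k\sum_{i\in B''}2^{e_i}.
\end{equation}
The pair $(|B'|,e(B'))$ takes polynomially many values. For each value, dynamic programming finds a heavy set of largest total size. We complete this set to a cover, if possible, by a light set of minimum weight, where $i$ has weight $2^{e_i}$.

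The completion is found by binary search on a weight budget $W$, which has polynomially many bits. Maximizing total size within the budget is a knapsack problem with divisible weights, which is polynomial (\cite{va}). Explicitly, if $W$ is odd, take the largest item of weight 1, if there is one, and decrease $W$ by 1. Pair the remaining items of weight 1 in order of decreasing size, and treat each pair, and a possible last single item, as an item of weight 2. Then halve $W$ and all the weights, and repeat until $W=0$.

We obtain polynomially many candidate covers. Let $B$ have the maximum level $z^*\in[h,h+1]$. Consider the candidate with the same $h$, $|B'|$ and $e(B')$. Its heavy part is at least as large in total size as $B'$, so its light part weighs no more than $B''$. By (\ref{split}) its level is at least $z^*$. So we may output the best candidate. \qed
\end{proof}

\section{Price of anarchy of the lottery rule}

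If agents could make side payments, stability would give $u(C)\ge1$ for every cover $C$, and hence $p(\pi)\ge OPT$. In an SNE we only know that each cover has one member who refuses to join it. Our plan is to start from covers whose members all have the same ticket, and to replace their members by agents who are willing to join. We show that, in total, the replacements cost little more than $u(N)$.

Fix a draw and a payoff vector $u\in[0,1]^N$. Agent $i$ is {\it rich} if $u_i\ge1/k$, and {\it poor} otherwise. We treat the two kinds separately.

\subsection{Substitutes for rich agents}

A {\it successor map with defect at most $\Delta$} is an injection $\nu$ from a set of rich agents into $N$ such that $r_{\nu(i)}=r_i+1$, and such that at most $\Delta$ rich agents with tickets below $K$ are outside its domain.

\begin{lemma}
Let $\nu$ be such a map. Let $1/k=c_0\le c_1\le\dots\le c_{k^2}$ satisfy $c_{k^2}>1$ and $c_A\le(1+1/k)c_{A-1}$ for $A\ge 1$. Then there is a set $R$ consisting of all but at most $k^2\Delta$ of the rich agents with tickets at most $K-k^2$, and each $i\in R$ has a {\em substitute} $\sigma(i)=\nu^{A_i}(i)$ with $1\le A_i\le k^2$, such that:

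(a) $u_{\sigma(i)}<c_{A_i}$;

(b) distinct agents with the same ticket have distinct substitutes;

(c) $\sum_{i\in R}c_{A_i}\le(1+1/k)\sum_{j\ \mathrm{rich}}u_j$.
\end{lemma}
\begin{proof}
Starting from a rich agent $i$ with $r_i\le K-k^2$, follow the sequence $i,\nu(i),\nu^2(i),\dots$, and stop at the first $A$ for which $\nu^A(i)$ has payoff less than $c_A$. This defines $A_i\ge1$. All the agents before the stop are rich. As $c_{k^2}>1$, the stop occurs by step $k^2$, unless an earlier step reaches a rich agent outside the domain of $\nu$. Such an agent has a ticket below $K$, and by injectivity it is reached in this way from at most $k^2$ starting agents. Let $R$ be the set of starting agents for which the stop occurs. Then (a) holds.

If $r_i=r_j$ and $\sigma(i)=\sigma(j)$, comparing tickets gives $A_i=A_j$, and so $i=j$. This proves (b).

For (c), we claim that for every $x>0$,
$$|\{i\in R:c_{A_i}\ge x\}|\le|\{j\mbox{ rich}:(1+1/k)u_j\ge x\}|.$$
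If the left side is nonzero, let $A\ge1$ be the least index with $c_A\ge x$. Each $i$ counted on the left has $A_i\ge A$. Hence $j=\nu^{A-1}(i)$ has $u_j\ge c_{A-1}$, and is counted on the right. Since $\nu^{A-1}$ is injective, the claim follows. Integrating over $x$ gives (c). \qed
\end{proof}

\subsection{Pooling poor agents}

We say that agent $i$ {\it accepts} a number $z$ if $f(z+e_i)>u_i$, and we call $f(z+e_i)$ its {\it cost} at $z$. The {\it window} of ticket $T$ is the interval $[-\Lambda(T+1),-\Lambda T]$. As $z$ runs through this window, $\lambda=\psi(z+\Lambda T)/k$ runs through $[2^{-\Lambda}/k,\,1/k]$.

For $i\in N_T$ we have $\psi(z+e_i)/k=\lambda\hat a_i$ and $z+e_i\le\Lambda$. Therefore
\begin{equation}\label{now}
\min\{\lambda\hat a_i,1/k\}\le f(z+e_i)\le\min\{\lambda\hat a_i,2/k\}.
\end{equation}
In the rest of this section we take $c_0=1/k$ and $c_A=1/k+(A-1)/k^2$ for $A\ge1$. These numbers satisfy the hypotheses of Lemma 3. For $j\in N_{T+A}$ with $A\ge1$ we have $\Lambda(A-1)\le z+e_j\le\Lambda(A+1)$. Hence, throughout the window,
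\begin{equation}\label{later}
c_A\le f(z+e_j)\le c_A+2/k^2\le(1+2/k)c_A.
\end{equation}
So the cost of a substitute hardly changes within the window, and we are free to choose $z$ to suit the poor agents. Put $Q=k(k+1)$.

\begin{lemma}
Let $P\subseteq N_T$ be a set of poor agents, and let $0\le g\le\min\{b,s(P)/Q\}$. There are a number $z$ in the window of $T$ and a set $X\subseteq P$ with $s(X)\ge g$, such that all members of $X$ accept $z$ and their total cost at $z$ is at most
$$(1+1/k)^2\,u(P)/Q+3/k.$$
\end{lemma}
\begin{proof}
If $g=0$, take $X=\emptyset$. Otherwise let $\rho=u(P)/s(P)$. By Markov's inequality, the agents of $P$ with $u_i\le(1+1/k)\rho a_i$ have total size at least $s(P)/(k+1)$. Split them into $k$ classes according to the ratio $a_i/\hat a_i\in[1,2)$, using intervals of length $1/k$. Some class $P'$ has $s(P')\ge s(P)/Q\ge g$. There is a $\mu\ge1$ with $\mu\hat a_i\le a_i\le(1+1/k)\mu\hat a_i$ for all $i\in P'$. Choose $z$ in the window so that
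$$\lambda=\min\big\{1/k,\ (1+1/k)^2\rho\mu+2^{-\Lambda}/k\big\}.$$
Each $i\in P'$ has $u_i\le(1+1/k)^2\rho\mu\hat a_i$ and $u_i<1/k\le\hat a_i/k$. So $u_i<\min\{\lambda\hat a_i,1/k\}$, and $i$ accepts $z$ by (\ref{now}).

Let $X\subseteq P'$ be an inclusion-minimal set with $s(X)\ge g$, and set one of its members aside. By (\ref{now}) that member costs at most $2/k$. The others have total size less than $g$, so together they cost at most
$$\lambda g/\mu\le(1+1/k)^2\rho g+2^{-\Lambda}g/k\le(1+1/k)^2u(P)/Q+1/k.$$
This completes the proof. \qed
\end{proof}

\begin{lemma}
Let $u$ be the payoff vector of an SNE $\pi$. Suppose there is a successor map $\nu$ with defect at most $\Delta$ such that $a_{\nu(i)}\ge a_i$ on its domain. Then
$$p(\pi)\ge\Big(1-\frac6k\Big)\Big(\sum_{T=1}^{K-k^2}OPT(N_T)-k^2\Delta-KQ\Big).$$
\end{lemma}
\begin{proof}
Apply Lemma 3. For each $T\le K-k^2$, take $OPT(N_T)$ disjoint covers in $N_T$, and discard those that contain a rich agent outside $R$. At most $k^2\Delta$ covers are discarded in all.

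Fix $T$, and let $C_1,\dots,C_J$ be its remaining covers. Let $P_j$ be the poor part of $C_j$, with the numbering chosen so that $s(P_1)\le\dots\le s(P_J)$. For $j\le J-Q$, apply Lemma 4 with $P=P_{j+1}\cup\dots\cup P_{j+Q}$ and $g=\min\{b,s(P_j)\}$, to obtain $z$ and $X$. Let
$$C=X\cup\sigma(C_j\setminus P_j).$$
The substitutes are distinct, have tickets above $T$, and are at least as large as the agents they replace. So $C$ is a cover. All its members accept $z$, by Lemma 4, Lemma 3(a) and (\ref{later}). If their total cost at $z$ were at most 1, we would have $z(C)\ge z$, and $C$ would block $\pi$. Hence
$$1-\frac3k<\Big(1+\frac2k\Big)\sum_{i\in C_j\setminus P_j}c_{A_i}+\Big(1+\frac1k\Big)^2\,\frac{u(P_{j+1})+\dots+u(P_{j+Q})}Q.$$

Add these inequalities over all $T$ and $j$. There are at least $\sum_TOPT(N_T)-k^2\Delta-KQ$ of them. Each agent of $R$ occurs in at most one, and each poor part occurs in at most $Q$. By Lemma 3(c), the right sides add up to at most $(1+2/k)(1+1/k)u(N)$. The lemma follows, because $1-3/k\ge(1-6/k)(1+2/k)(1+1/k)$. \qed
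\end{proof}

\subsection{Random subinstances}

It remains to show that the agents with one ticket can cover about $OPT/K$ bins. The error must not depend on $n$, which can be arbitrarily large compared with $OPT$. All constants hidden in $O(\cdot)$ are absolute.

\begin{lemma}
Let $m=OPT\ge1$, and let $S$ contain each agent independently with probability $1/K$. Then
$$\E\max\Big\{0,\ \Big(1-\frac3k\Big)\frac mK-OPT(S)\Big\}=O(k^{5/2}\sqrt m).$$
\end{lemma}
\begin{proof}
Call a set $F$ {\it fine} if $a_i\le s(F)/k^3$ for all $i\in F$. The empty set is fine.

{\bf Step 1. Normal form.} Take $m$ disjoint covers. In each, call the $k^4$ largest agents the {\it head} (all agents, if there are fewer), and call the rest the {\it tail}. If a tail is not fine, then its head has $k^4$ members, and the tail has total size less than $k^3\alpha$, where $\alpha$ is the smallest size in the head.

Sort the covers of this kind by decreasing $\alpha$, and cut the list into groups of $k+1$, the last possibly shorter. In each group dissolve the first cover. Each of the others drops its tail and adds to its head $k^3$ agents from the dissolved head, so it remains a cover. We now have at least $m-m/k-1$ disjoint covers, each with a head of at most $2k^4$ agents and a fine tail.

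Let $q=K+k^2=(1+1/k)K$. {\it Select} each of these covers with probability $1/q$, independently of the others and of $S$. The number $V$ of selected covers satisfies $\E V\ge(1-2/k)m/K-1$ and $\Var\,V\le m/K$. We rebuild most of the selected covers inside $S$.

{\bf Step 2. Heads.} Number the members of each head. For each position $c\le2k^4$, list the $c$-th members of all heads by decreasing size. Apply Lemma 2(a), with $X$ the agents of selected covers and $Y$ the agents in $S$. The increments of $|X\cap I|-|Y\cap I|$ are independent, with nonpositive mean and variance at most $2/K$. So all but $D_1$ head agents of selected covers can be replaced by distinct head agents in $S$ that are at least as large, where $\E D_1\le4k^4\sqrt{2m/K}$ by Lemma 2(b).

{\bf Step 3. Tails.} List the nonempty tails by decreasing total size, and cut the list into blocks of $q$, ignoring an incomplete last block. For a block, put
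$$Z=\sum_{F\mbox{ \scriptsize in the block}}\frac{s(F\cap S)}{s(F)},$$
and call the block {\it good} if $Z\ge1$. The agents of $S$ in a good block can together replace the last tail of that block, or any later tail.

We have $\E Z=1+1/k$, and $\Var\,Z\le q/(Kk^3)$ because the tails are fine. By Chebyshev's inequality, a block fails to be good with probability at most $q/(Kk)$. Different blocks are independent. So the number $\beta$ of blocks that fail satisfies $\Var\,\beta\le\E\beta\le m/(Kk)$.

Apply Lemma 2(a) to the list of all nonempty tails, with $X$ the tails of selected covers and $Y$ the last tails of good blocks. Every prefix $I$ has $|Y\cap I|\ge|I|/q-1-\beta$. So all but at most $D_2+1+\beta$ selected tails can be replaced using distinct good blocks, where $D_2=\max_I(|X\cap I|-|I|/q)$. Lemma 2(b) gives $\E D_2\le2\sqrt{m/K}$.

The selected covers that have been replaced completely give disjoint covers in $S$. Hence $OPT(S)\ge V-\beta-D_1-D_2-1$. Here $\E(V-\beta)\ge(1-3/k)m/K-1$, and each of $V$ and $\beta$ has expected absolute deviation from its mean at most $\sqrt{m/K}$. Since $k^4\sqrt{m/K}=k^{5/2}\sqrt m\ge1$, the lemma follows. \qed
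\end{proof}

\subsection{Main results}

\begin{theorem}
Let $k\ge10$, and fix any instance with $m=OPT\ge1$. There is a random variable $\Xi\ge0$, determined by the tickets, with $\E\,\Xi=O(k^{11/2}\sqrt m)$, such that every SNE $\pi$ of the lottery rule satisfies
$$p(\pi)\ge(1-10/k)\,m-\Xi.$$
In particular, $PoA^{SNE}_\infty\ge1-10/k$.
\end{theorem}
\begin{proof}
For $T<K$, list $N_T\cup N_{T+1}$ by decreasing size, breaking ties by name. Let $\Delta_T$ be the maximum of $|N_T\cap I|-|N_{T+1}\cap I|$ over the prefixes $I$ with at most $2km$ members. Conditionally on the set $N_T\cup N_{T+1}$, this difference is a simple random walk. So $\E\Delta_T\le2\sqrt{2km}$ by Lemma 2(b).

Now let $\pi$ be any SNE. Since $u(N)\le m$, it has at most $km$ rich agents. Let $X$ be the set of rich agents in $N_T$. We claim that $|X\cap I|-|N_{T+1}\cap I|\le\Delta_T$ for every prefix $I$. This is clear if $|I|\le2km$. Otherwise let $I'$ be the prefix with $2km$ members. Then
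$$|X\cap I|-|N_{T+1}\cap I|\le km-|N_{T+1}\cap I'|=\frac{|N_T\cap I'|-|N_{T+1}\cap I'|}2\le\Delta_T.$$
By Lemma 2(a), the hypothesis of Lemma 5 holds with $\Delta=\sum_{T<K}\Delta_T$. Note that $\Delta$ does not depend on $\pi$.

Let $Y_T=\max\{0,(1-3/k)m/K-OPT(N_T)\}$, and put $\Xi=\sum_TY_T+k^2\Delta+KQ$. Lemma 6 and the bound on $\E\Delta_T$ give $\E\,\Xi=O(k^{11/2}\sqrt m)$. By Lemma 5,
$$p(\pi)\ge(1-6/k)\big((1-1/k)(1-3/k)m-\Xi\big)\ge(1-10/k)m-\Xi,$$
as required. \qed
\end{proof}

\begin{corollary}
Let $0<\epsilon<1$ and $k=\lceil11/\epsilon\rceil$. On every instance with $OPT\ge1$:

(a) the expected welfare of the worst SNE is at least $(1-\epsilon)OPT-O(\epsilon^{-12})$;

(b) with probability $1-O(\epsilon^{-13/2}\,OPT^{-1/2})$, every SNE has welfare at least $(1-\epsilon)OPT$.
\end{corollary}
\begin{proof}
For (a), use $Ck^{11/2}\sqrt m\le m/k+C^2k^{12}/4$. For (b), apply Markov's inequality to the event $\Xi>m/k$. \qed
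\end{proof}

\section{Deterministic rules}

We now show that the guarantee of Theorem 2 is out of reach for deterministic anonymous or aligned rules. The reason is that a rule has to rank the bins without knowing which other items are present.

Let $U=10^4$ and $b=11U$. For $x,y,z\in\{0,1,2,3\}$ we define 48 {\it types} of items, with the distinct sizes
$$\mathsf L_{xy}=7U+x-10y,\quad \mathsf M_{yz}=3U+10y-100z,\quad \mathsf S_{zx}=U+100z-x.$$
The {\it triangle} $(x,y,z)$ consists of $\mathsf L_{xy}$, $\mathsf M_{yz}$ and $\mathsf S_{zx}$, and has total size exactly $b$. There are 64 triangles.

Suppose that each type has a strict ranking of the four triangles that contain it. Since $64>48$, some triangle $(x,y,z)$ is ranked last by none of its three types. We call it {\it central}. Choose three {\it outer} triangles $(x,y,z')$, $(x',y,z)$ and $(x,y',z)$ that are ranked below it by $\mathsf L_{xy}$, $\mathsf M_{yz}$ and $\mathsf S_{zx}$, respectively. They contain nine distinct types. Let $G_t$ be an instance with $t$ agents of each of these nine types. Its optimum is $3t$.

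\begin{lemma}
If some outer triangle does not occur as a bin in a partition $\pi$ of $G_t$, then $p(\pi)\le\frac{191}{192}\cdot3t$.
\end{lemma}
\begin{proof}
Give the letters $\mathsf L,\mathsf M,\mathsf S$ the scores $4,2,1$. A set of $h$ items with score $c$ has total size within $300h$ of $(2c-h)U$. So a cover with $c\le7$ has $2c-h\ge11$, which forces it to consist of one item of each letter. Call such a covered bin a {\it triple}, and let $\pi$ have $3t-\ell$ triples. Exactly $\ell$ agents of each letter lie outside the triples, and every other covered bin has score at least 8. Hence
$$p(\pi)\le3t-\ell+7\ell/8=3t-\ell/8.$$
It suffices to prove $\ell\ge t/8$.

The size of a triple is $b+d_1+10d_2+100d_3$, where
$$\begin{aligned}
d_1&=(x'-x)([\mathsf L_{x'y}]-[\mathsf S_{zx'}]),\\
d_2&=(y'-y)([\mathsf M_{y'z}]-[\mathsf L_{xy'}]),\\
d_3&=(z'-z)([\mathsf S_{z'x}]-[\mathsf M_{yz'}]),
\end{aligned}$$
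and $[\tau]$ is 1 if the triple contains type $\tau$, and 0 otherwise. Each type has between $t-\ell$ and $t$ agents in triples. So for each $j$, the triples with $d_j>0$ outnumber those with $d_j<0$ by at most $\ell$.

Let $n_j$ be the number of triples in which $j$ is the largest index with $d_j\ne0$. In these triples $d_j>0$, because they are covered and $|d_1|,|d_2|,|d_3|\le3$. Therefore $n_3\le\ell$, $n_2\le\ell+n_3$ and $n_1\le\ell+n_2+n_3$, which gives $n_1+n_2+n_3\le7\ell$.

The triples with $d_1=d_2=d_3=0$ are copies of the central and outer triangles. Take a type with a primed index in the missing outer triangle. It belongs to none of the other three triangles, and at least $t-\ell$ triples contain it. So $t-\ell\le7\ell$. \qed
\end{proof}

We need two classical results. {\it Scarf's lemma} (\cite{scarf}, in the form given in \cite{nv}) concerns a nonnegative matrix $H$ without zero columns, in which each row has a strict ranking of the columns where it is positive. It says that the polytope $\{\xi\ge0:H\xi\le{\bf 1}\}$ has a vertex $\xi$ such that each column $F$ is {\it dominated} at some row $\tau$. This means that $H_{\tau F}>0$, $(H\xi)_\tau=1$, and $\tau$ ranks every column $F'$ with $H_{\tau F'}\xi_{F'}>0$ at least as high as $F$.

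The {\it product Ramsey theorem} (\cite{grs}) says that for all $d$, $c$ and $t$, every $c$-coloring of a product of $d$ sufficiently large finite sets is constant on some product of $t$-element subsets.

\begin{theorem}
Every deterministic local rule that is anonymous or aligned has $PoA^{SNE}_\infty\le191/192$.
\end{theorem}
\begin{proof}
By Lemma 7, it suffices to find, for arbitrarily large $t$, an SNE of some $G_t$ that omits an outer triangle.

{\bf Case 1.} The rule is anonymous. A {\it pattern} is a multiset of at most 12 types with total size at least $b$. Each type ranks the patterns containing it by its share, with ties broken arbitrarily. Use these rankings to choose the central and outer triangles. Apply Scarf's lemma, where the rows are the nine types, the columns are the patterns made of these types, and $H_{\tau F}$ is the multiplicity of $\tau$ in $F$. The vertex $\xi$ is rational. For any $t$ such that $t\xi$ is integral, form $t\xi_F$ bins of each pattern $F$ in $G_t$.

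Twelve items of one type $\tau$ form a pattern, which can be dominated only at $\tau$. So every agent is placed in a bin and receives at least $1/12$. A cover with more than 12 members pays someone less than $1/12$, so it does not block. Any other cover is dominated at one of its types, and agents of that type do not gain in it. So the partition is an SNE. The central triangle is dominated at one of its types, and the outer triangle that this type ranks below it is not used.

{\bf Case 2.} The rule is aligned. Take an instance with very many agents of each of the 48 types, and refine the common ranking of its covers to a strict order. Color each tuple consisting of one agent of every type by the order of its 64 triangles. By the product Ramsey theorem, we can keep $t$ agents of each type so that all tuples have the same color. Use this order to choose the central and outer triangles, and let $G_t$ consist of the kept agents of the nine types.

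Since the rule is local, the order of the covers is still a common ranking in $G_t$. So $GREEDY$ gives an SNE. Suppose it contains a bin of each outer triangle. The nine agents in these three bins have distinct types, so they lie in one of our tuples. Three of them form a central triangle that ranks above all three bins. This cover was available when the first of the three bins was chosen, a contradiction. \qed
\end{proof}

\section{General coalitional games}

Let $v:2^N\to[0,1]$ be any characteristic function with $v(\emptyset)=0$. The welfare of a partition is now $p(\pi)=\sum_{B\in\pi}v(B)$, and $OPT(S)$ is the largest welfare of a partition of $S$. Blocking and SNE are defined as before, with all nonempty coalitions in place of covers.

\begin{definition}
The game has {\em width at most $w$} if $N$ can be split into $w$ linearly ordered classes such that $v(\sigma(C))\ge v(C)$ for every coalition $C$ and every injection $\sigma:C\to N$ that sends each agent to itself or to an earlier agent of its class.
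\end{definition}

A game with $w$ types of interchangeable players has width at most $w$. The definition also covers several extensions proposed in \cite{cy}. If the profit of a bin is a nondecreasing function of its total size, the width is 1. With $w$ families whose members may not share a bin, it is at most $w$. For covering with vectors in $\{0,\dots,b\}^d$, it is at most $(b+1)^{d-1}$.

Here we allow a loss proportional to $n$, so a simpler rule suffices. Draw the tickets as before, put $\omega_i=(1+1/k)^{r_i}$, and let
$$\varphi_i(B)=v(B)\,\omega_i/\omega(B).$$
This rule needs no knowledge of the classes or their orders.

\begin{theorem}
Let $k\ge10$, and fix an $n$-player game with values in $[0,1]$ and width at most $w$. Under the above rule an SNE exists for every draw, and
$$\E\min_{\pi\in SNE}p(\pi)\ge OPT-4n/k-O(k^{7/2}\sqrt{wn}).$$
\end{theorem}
\begin{proof}
All agents rank coalitions by $v(B)/\omega(B)$, so the argument of Lemma 1 gives existence.

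Within each class, use Lemma 2(a) to map agents with ticket $T$ to earlier agents with ticket $T+1$. The increments are independent, with mean 0 and variance $2/K$. By Lemma 2(b) and the Cauchy--Schwarz inequality, the total number $\Delta$ of unmapped agents with tickets below $K$ satisfies $\E\Delta\le2\sqrt{2Kwn}$. Given an SNE $\pi$, restrict this map to the rich agents, and apply Lemma 3 with $c_A=(1+1/k)^A/k$. Put $y_i=c_{A_i}$ for $i\in R$, and $y_i=c_0=1/k$ for poor $i$.

Let $T\le K-k^2$, and let $C\subseteq N_T$ be a nonempty coalition whose rich members all lie in $R$. Replace them by their substitutes. The new coalition has value at least $v(C)$, and its weights are proportional to the numbers $y_i$, $i\in C$. If $v(C)\ge y(C)$, each member would receive at least the corresponding $y_i$, which exceeds its payoff in $\pi$. So $v(C)<y(C)$. Sum this over optimal partitions of the sets $N_T$, in which at most $k^2\Delta$ parts contain a rich agent outside $R$. Since $p(\pi)\le n$, we get
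\begin{equation}\label{gen}
\sum_{T\le K-k^2}OPT(N_T)\le k^2\Delta+\Big(1+\frac1k\Big)p(\pi)+\frac nk\le p(\pi)+\frac{2n}k+k^2\Delta.
\end{equation}

Next take an optimal partition of $N$, and discard the parts with more than $k$ members. This loses at most $n/k$. Number the members of each remaining part, and select each part independently with probability $1/K$. Form a list for each pair of a class and a position, in the order of the class. There are at most $kw$ lists, and each has at most one agent from each part. In each list, use Lemma 2 to replace the agents of selected parts by agents of $N_T$. The expected total number of failures is at most $2\sqrt{2kwn/K}$, and each failure costs at most 1. Thus
$$\E\,OPT(N_T)\ge(OPT-n/k)/K-2\sqrt{2kwn/K}.$$
As $OPT\le n$, the left side of (\ref{gen}) has expectation at least $OPT-2n/k-O(k^2\sqrt{wn})$. Neither this side nor $\Delta$ depends on $\pi$, so the theorem follows. \qed
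\end{proof}

\section{Further discussions}

For strong equilibria, the factor $1/2$ and the NP-hardness found in \cite{cy} are both due to the proportional rule. Once a lottery is allowed, the supremum of $PoA^{SNE}_\infty$ over local rules is 1. If the designer knows $s(N)/b$, which determines $OPT\ge1$ up to a constant factor, then taking $k=\Theta(OPT^{1/13})$ in Theorem 2 gives an expected loss of $O(OPT^{12/13})$.

The lottery rule treats agents of equal size equally before the draw, but not after it. It also needs the instance to be independent of the tickets. Indeed, each fixed assignment of tickets to names gives an aligned rule, to which Theorem 3 applies.

We have not tried to optimize the constants or the exponents. The following questions remain open.

1. Is there a single randomized local rule, with no knowledge of the instance, whose $PoA^{SNE}_\infty$ is exactly 1?

2. What is the best $PoA^{SNE}_\infty$ of a deterministic local rule that always admits an SNE? Theorem 3 does not cover rules that are neither anonymous nor aligned.

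3. How much can a lottery help for the fireable equilibria of \cite{cy}, in which only one agent migrates at a time?

\end{document}
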